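# Split Common Null Point Problems without Prior Knowledge of the Norms of the Spaces: An Exponential Gap between Deterministic and Randomized Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Self-adaptive methods for split common null point problems in Banach spaces avoid the norm of the linear operator, but they evaluate the duality mappings of the spaces. We determine the cost of giving these up as well. The spaces are $\mathbb R^d$ with two unknown norms, the linear operator is known and has Euclidean norm at most one, and a solution lies in the Euclidean unit ball. The monotone operators are accessed through exact metric resolvents with arbitrary parameters, and only resolvent calls are counted. Suppose that the halved squares of the norms are $1$-strongly convex and $\kappa$-smooth, with $\kappa>1$ fixed. For large $d$ and $2^{-d}\le\varepsilon\le d^{-1/2}$, the optimal number of deterministic calls needed to reach residual $\varepsilon$ is $\big((\kappa+1)/(2\sqrt\kappa)\big)^{d/2}$, up to factors polynomial in $d$. This number is exponential in $d$ for every fixed $\varepsilon<\sqrt\kappa-1/\sqrt\kappa$, and bounded independently of $d$ above that level. In contrast, a randomized method succeeds with a number of calls polynomial in $d$ and $\log(1/\varepsilon)$, for all smooth $p$-uniformly convex norms with known bounds on their constants.

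**Keywords:** split common null point; metric resolvent; duality mapping; oracle complexity; lower bound; randomized algorithm

## 1. Introduction

Let $E_1,E_2$ be real Banach spaces, let $A:E_1\to2^{E_1^*}$ and $B:E_2\to2^{E_2^*}$ be maximal monotone, and let $T:E_1\to E_2$ be bounded and linear. The Split Common Null Point Problem (SCNPP) is to

$$\text{find } x^*\in A^{-1}(0)\cap T^{-1}(B^{-1}(0)). \tag{1}$$

Byrne et al. [1] introduced it in Hilbert spaces as an extension of the split feasibility problem of Censor and Elfving [2]. Takahashi [3] and Takahashi and Takahashi [4] treated it in Banach spaces by means of the metric resolvent $Q_r$. The basic step in [4] is

$$z_n=x_n-\lambda_nJ_{E_1}^{-1}T^*J_{E_2}(Tx_n-Q_{r_n}Tx_n),$$

where $J_{E_i}$ is the duality mapping and $\lambda_n$ is restricted in terms of $\|T\|$.

In Hilbert spaces, López et al. [5] showed how to choose such step sizes without knowing $\|T\|$. Okeke, Jolaoso and Nwokoye [6] proposed an inertial shrinking projection method of this kind for $p$-uniformly convex and uniformly smooth spaces. It uses the step

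$$z_n=J_{E_1}^{-1}\big(J_{E_1}w_n-\lambda_nT^*J_{E_2}(Tw_n-Q_{r_n}Tw_n)\big),$$

with $\lambda_n$ computed from the current residual.

The duality mapping remains in both schemes. It is unavailable when the resolvent is a black box that works in a norm of its own. In fact, the application in [6, Theorem 4] uses resolvents built from functions whose gradients never enter the iteration. This suggests the following question.

**Problem 1.** *Can the SCNPP be solved from the resolvents alone, without prior knowledge of the norms of the spaces, and at what cost?*

We answer it for metric resolvents in dimension $d$. Let the halved squares of the norms be $1$-strongly convex and $\kappa$-smooth, and put $L=(\kappa+1)/(2\sqrt\kappa)$. At high accuracy, deterministic methods need $L^{d/2}$ resolvent calls up to polynomial factors, and this many suffice. Thus the cost is exponential however close the norms are to the Euclidean one. Randomized methods need only polynomially many calls. If the duality mappings can be evaluated, the dimension plays no role.

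The closest earlier results known to us concern linear problems without access to the adjoint [7,8]. In particular, Dereziński, Epperly and Meyer [8] prove that a number of products linear in the dimension is then necessary. This yields a linear lower bound for our problem (Remark 2). An exponential gap between deterministic and randomized oracle algorithms is classical for the volume of convex bodies [9,10]. We know of no earlier gap of this kind for (1).

We borrow several tools: resisting oracles and optimization from membership queries [11,12], rounding by volume growth [12], the extension formula of Azagra, Le Gruyer and Mudarra [13], a variant of the enlargements of monotone operators [14], and random coverings of spheres [15].

## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$, $\operatorname{dist}$ and $\mathbb B$ for the Euclidean inner product, norm, distance and closed unit ball. For a smooth norm $|\cdot|$ on $\mathbb R^d$ and $p\ge2$, put $h=|\cdot|^p/p$. Its duality mapping is $J=\nabla h$.

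**Definition 1.** *For $\Lambda\ge1$, the class $\mathcal U(p,\Lambda)$ consists of the smooth norms such that, for all $x,z$,*

$$\|x\|\le|x|\le\Lambda\|x\|,\qquad h(x+z)\ge h(x)+\langle Jx,z\rangle+\Lambda^{-1}\|z\|^p. \tag{2}$$

*For $\kappa>1$, the class $\mathcal R(\kappa)$ consists of the smooth norms such that, with $p=2$,*

$$\tfrac12\|z\|^2\le h(x+z)-h(x)-\langle Jx,z\rangle\le\tfrac\kappa2\|z\|^2. \tag{3}$$

After scaling, every smooth $p$-uniformly convex norm on $\mathbb R^d$ lies in some $\mathcal U(p,\Lambda)$ [16]. Also $\mathcal R(\kappa)\subset\mathcal U(2,2\kappa)$. Put

$$m=\frac{\kappa+1}2,\qquad\sigma=\frac{\kappa-1}{\kappa+1},\qquad L=\frac{\kappa+1}{2\sqrt\kappa},\qquad\tau=\frac{\kappa-1}{2\sqrt\kappa},$$

so that $L^2=(1-\sigma^2)^{-1}=1+\tau^2$. Under (3), the function $h-\frac12\|\cdot\|^2$ is convex and $(\kappa-1)$-smooth. Cocoercivity of its gradient gives

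$$\|Jx-Jy-m(x-y)\|\le m\sigma\|x-y\|. \tag{4}$$

**Definition 2.** *For a maximal monotone $B$ and $r>0$, the metric resolvent $Q_r^By$ is the unique $v$ with $J(y-v)\in rBv$.*

If $B$ is the normal cone $N_D$ of a closed convex set $D$, then $Q_r^B$ is the nearest point mapping onto $D$ in the norm $|\cdot|$, for all $r$ and $p$.

**Lemma 1** ([13, Theorem 3.4]). *Let $S\subset\mathbb R^d$ be nonempty and $M>0$. Suppose that $f:S\to\mathbb R$ and $g:S\to\mathbb R^d$ satisfy, on $S$,*

$$f(y)\le f(x)+\tfrac12\langle g(x)+g(y),y-x\rangle+\tfrac M4\|x-y\|^2-\tfrac1{4M}\|g(x)-g(y)\|^2 .$$

*Put $\psi(x)=\inf_{y\in S}\{f(y)+\langle g(y),x-y\rangle+\frac M2\|x-y\|^2\}+\frac M2\|x\|^2$ and $F=\operatorname{conv}\psi-\frac M2\|\cdot\|^2$, where $\operatorname{conv}\psi$ is the convex envelope. Then $F$ has an $M$-Lipschitz gradient, and $F=f$, $\nabla F=g$ on $S$.*

**Lemma 2** (Yudin and Nemirovski; see [12, Theorem 4.3.13]). *Let $G\subset\mathbb R^k$ be compact and convex with $\mathbb B\subset G\subset\Theta\mathbb B$. Suppose that an oracle, given $(u,t)$, correctly asserts either $\operatorname{dist}(u,G)\le t$ or $u\notin G$. Let $f$ be a known convex $H$-Lipschitz function, $H\ge1$, and let $0<\varepsilon_0\le1$. A deterministic algorithm finds $u\in G$ with $f(u)\le\min_Gf+\varepsilon_0$ using at most $P$ oracle calls, each with $t\ge2^{-P}$. Here $P$ is polynomial in $k$ and $\log(2\Theta H/\varepsilon_0)$.*

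The cited theorem returns a point near $G$ and compares it with points slightly inside $G$. The form above follows from $(G+t\mathbb B)/(1+t)\subset G$ and $(1-t)G+t\mathbb B\subset G$.

**Lemma 3** ([17]). *For every nonempty compact convex $K\subset\mathbb R^d$ there are a point $q$ and a possibly degenerate ellipsoid $\mathcal E$, centred at $0$, with $q+\mathcal E\subset K\subset q+d\mathcal E$.*

Finally, let $u$ be uniform on the unit sphere of $\mathbb R^l$, $l\ge2$, and let $\pi$ be the orthogonal projection onto a plane. The direction of $\pi u$ is uniform and independent of its length, and the beta distribution of $\|\pi u\|^2$ gives

$$\Pr(\|\pi u\|>t)=(1-t^2)^{(l-2)/2},\qquad 0\le t<1. \tag{5}$$

## 3. Main Results

We work under the following assumptions.

(i) $E_1$ and $E_2$ are $\mathbb R^d$, $d\ge4$, with two unknown norms from a known class $\mathcal R(\kappa)$ or $\mathcal U(p,\Lambda)$.

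(ii) The matrix $T$ is known, and $\|T\|\le1$.

(iii) $A$ and $B$ are unknown maximal monotone operators, and (1) has a solution $x^*\in\mathbb B$.

(iv) A *call* returns $Q_r^Ay$ or $Q_r^By$ exactly, for any chosen $y$ and $r>0$. All other computation is free.

An *$\varepsilon$-solution* is a point $x$ with

$$\operatorname{res}(x):=\|x-Q_1^Ax\|+\|Tx-Q_1^BTx\|\le\varepsilon .$$

### 3.1. The Lower Bound

We first construct a norm in which many prescribed vectors are orthogonal to one direction.

**Lemma 4.** *Let $\|\omega\|=1$, and let $S$ be a nonempty set closed under multiplication by real scalars. Suppose that*

$$|\langle y-y',\omega\rangle|\le\sigma\|y-y'\|\qquad\text{for all }y,y'\in S. \tag{6}$$

*Then some norm in $\mathcal R(\kappa)$ satisfies $\langle Jy,\omega\rangle=0$ for all $y\in S$.*

**Proof.** Put $f(y)=-\frac12\langle y,\omega\rangle^2$ and $g(y)=-\langle y,\omega\rangle\omega$. Since $f$ is quadratic with gradient $g$, we have $f(y)-f(x)=\frac12\langle g(x)+g(y),y-x\rangle$. By (6), Lemma 1 applies with $M=\sigma$.

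The set $S$ is invariant under scaling, so $\psi(\lambda x)=\lambda^2\psi(x)$ for all real $\lambda\ne0$. The same therefore holds for $F$. Let $h=m(\frac12\|\cdot\|^2+F)$. Since $m(1-\sigma)=1$ and $m(1+\sigma)=\kappa$, this function satisfies (3). It is even, convex, homogeneous of degree two and positive away from $0$, so $\sqrt{2h}$ is a norm. On $S$ we have $Jy=m(y-\langle y,\omega\rangle\omega)$, which is orthogonal to $\omega$. □

**Theorem 1.** *Suppose that a deterministic algorithm finds an $\varepsilon$-solution with at most $N$ calls for all norms in $\mathcal R(\kappa)$.*

*(a) If $0<\varepsilon<2\tau$, then*

$$N+2\ge\left(\frac{L^2}{1+\varepsilon^2/4}\right)^{(d-3)/4}. \tag{7}$$

*This holds even if $T=I$ and $A,B$ are normal cones of line segments.*

*(b) If $0<\varepsilon<\tau$, then (7) holds with $\varepsilon^2$ in place of $\varepsilon^2/4$, even if $E_1$ is Euclidean and $A=0$.*

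**Proof.** (a) Fix a unit vector $e$ and a number $a\in(\varepsilon/2,\tau)$. Run the algorithm, answering every call to $A$ by $ae$ and every call to $B$ by $-ae$. Stop it after at most $N$ calls, and let $x$ be its output. Append one call to each operator at $x$, answered in the same way. Let $y_1,\dots,y_{N+2}$ be the query points minus their answers, padded with zeros if necessary.

For each pair $i<j$, choose a plane $\Pi_{ij}\subset e^\perp$ with $y_i,y_j\in\mathbb Re+\Pi_{ij}$. Define $t\in(0,1)$ by $1-t^2=(1+a^2)/L^2$, and suppose that

$$(N+2)^2\le(1-t^2)^{-(d-3)/2}. \tag{8}$$

By (5) and the union bound, there is a unit vector $u\perp e$ whose projection onto every $\Pi_{ij}$ has norm at most $t$. Put $\omega_\pm=(u\pm ae)/\sqrt{1+a^2}$. The projection of $\omega_\pm$ onto $\mathbb Re+\Pi_{ij}$ has squared norm at most

$$\frac{a^2+t^2}{1+a^2}=1-\frac1{L^2}=\sigma^2 .$$

Hence (6) holds for $S=\bigcup_i\mathbb Ry_i$ and for both $\omega_\pm$.

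Give $E_1$ the norm of Lemma 4 for $\omega_-$, and $E_2$ the norm for $\omega_+$. Let $A=N_{[ae,u]}$ and $B=N_{[-ae,u]}$, so that $u$ solves (1). For every $i$, the vector $J_{E_1}y_i$ is orthogonal to $u-ae$ and thus lies in $A(ae)$. Similarly, $J_{E_2}y_i\in B(-ae)$. All the answers were therefore correct, whatever parameters the algorithm chose. However,

$$\operatorname{res}(x)=\|x-ae\|+\|x+ae\|\ge2a>\varepsilon .$$

So (8) is false. Letting $a\downarrow\varepsilon/2$ gives (7).

(b) Let $T$ be the orthogonal projection onto $e^\perp$, and take $a\in(\varepsilon,\tau)$. Calls to $A=0$ return the query point. Treat $B$ as above, with the appended call made at $Tx$. Then $\operatorname{res}(x)=\|Tx+ae\|\ge a>\varepsilon$, and we conclude in the same way. □

**Remark 1.** In [6], the operator $A$ is accessed through its generalized resolvent $(J+rA)^{-1}J$. For $A=0$ this is also the identity. Thus Theorem 1(b) applies to the pair of resolvents used there, for every $p\ge2$.

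### 3.2. The Algorithm

We first describe a method that uses two tests on an unknown closed convex set $Z$. We then implement the tests by resolvent calls. Fix $\Lambda\ge1$ and $\gamma,\varepsilon_0\in(0,1]$.

- The *proximity test* at $(y,\zeta)$ either returns $v\in Z$ with $\|y-v\|\le2\Lambda\zeta$, or asserts that $\operatorname{dist}(y,Z)>\zeta$.
- The *flatness test* at $(q,V,s)$ is applied when $V$ is a proper subspace and $q+s(\mathbb B\cap V)\subset Z$. It either returns $v\in Z$ with $\|v-q\|\le s$ and $\operatorname{dist}(v-q,V)\ge\gamma s$, or asserts that $q+s\omega\notin Z$ for all unit vectors $\omega\perp V$.

Put $\Theta=12d^3$ and $c_0=260\Lambda d^6/\gamma$. Let $P$ be the bound of Lemma 2 for dimension at most $2d$, outer radius $2\Theta$, Lipschitz constant $8\Lambda$ and accuracy $\varepsilon_0$. Choose $\rho\in(0,1)$ such that

$$c_0\rho\le\min\Big\{\frac{2^{-P-1}}\Theta,\ \varepsilon_0,\ \frac1{2n_0+2}\Big\},\qquad n_0=\lceil d(d+2)\log_2(1/\rho)\rceil. \tag{9}$$

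This is possible with $\log(1/\rho)$ polynomial in $d$ and $\log(2\Lambda/(\gamma\varepsilon_0))$. Put $\delta=\rho^{d+1}$ and $R_n=2\Lambda+2nc_0\rho$.

**Algorithm 1** (for a set $Z$ that meets $\mathbb B$).

*Step 0.* Obtain $v_0\in Z$ from the proximity test at $(0,1)$. Set $K_0=\{v_0\}$ and $n=0$.

*Step 1.* Apply Lemma 3 to $K_n$. Let $a_1\ge\dots\ge a_d\ge0$ be the semi-axes of $\mathcal E$, with orthonormal directions $e_i$. Let $k$ be the largest index with $a_k\ge\rho^k$, or $k=0$ if there is none. Put

$$V=\operatorname{span}\{e_1,\dots,e_k\},\quad\Phi u=\sum_{i\le k}a_iu_ie_i,\quad s=\frac{10d^3\rho^{k+1}}\gamma,\quad\zeta=(1+\Theta)s .$$

*Step 2.* If $k<d$, apply the flatness test at $(q,V,s)$. If it returns a point $v$, go to Step 4.

*Step 3.* Define

$$G=\{u\in\mathbb R^k:\ \|u\|\le\Theta,\ \|q+\Phi u\|\le R_n+\zeta,\ \operatorname{dist}(q+\Phi u,Z)\le\zeta\}.$$

Maximize each of the functions $\pm u_i$ over $G$ to accuracy $\varepsilon_0$ by Lemma 2. If some computed point $u$ has a coordinate with $|u_i|\ge10d^2+1$, obtain $v$ from the proximity test at $(q+\Phi u,\zeta)$ and go to Step 4. Otherwise stop and output $(q,\Phi,G)$.

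*Step 4.* Set $K_{n+1}=\operatorname{conv}(K_n\cup\{v\})$, increase $n$ by one, and return to Step 1.

**Lemma 5.** *Suppose that all test outcomes are correct for $Z$.*

*(a) In Step 3 we have $\mathbb B\subset G\subset\Theta\mathbb B$. One proximity test answers a membership query for $G$ with tolerance $2^{-P-1}$.*

*(b) The algorithm stops with $n\le n_0$.*

*(c) When it stops, $\zeta\le\varepsilon_0$, and every $z^*\in Z\cap\mathbb B$ lies within $\zeta$ of $q+\Phi G$.*

**Proof.** The choice of parameters gives

$$\delta\le s\le\zeta\le2\Lambda\zeta\le c_0\rho^{k+1}\le\rho^k. \tag{10}$$

By induction, $K_n\subset Z\cap R_n\mathbb B$, because a new point has norm at most $R_n+\zeta+2\Lambda\zeta\le R_{n+1}$. Also $q+\rho^k(\mathbb B\cap V)\subset q+\Phi\mathbb B\subset K_n$, so the flatness test is applicable.

(a) The inclusions are now clear. We claim that, in Step 3,

$$q+\Phi u+b\in Z,\ \ b\perp V\quad\Longrightarrow\quad\|b\|\le(1+\|u\|)s. \tag{11}$$

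This is trivial if $k=d$, so let $k<d$. If $u\ne0$, then $q-\Phi u/\|u\|\in Z$. In all cases, convexity gives $q+b/(1+\|u\|)\in Z$. Since $q\in Z$, the assertion of the flatness test yields (11).

Now consider a membership query $u$. The first two conditions defining $G$ are checked directly. If they hold, apply the proximity test at $(q+\Phi u,\zeta)$. Its negative outcome means that $u\notin G$.

Otherwise it returns $v=q+a+b\in Z$, with $a\in V$, $b\perp V$ and $\|a-\Phi u\|\le2\Lambda\zeta$. Put $t=2\Lambda\zeta/\rho^k\le c_0\rho$. Then $q+(\Phi u-a)/t\in Z$. A convex combination of this point and $v$ gives

$$q+\frac{\Phi u+b}{1+t}\in Z .$$

By (11), $\|b\|/(1+t)\le\zeta$, and so $u/(1+t)\in G$. Hence $\operatorname{dist}(u,G)\le\Theta t\le2^{-P-1}$.

(b) Every point $v$ passed to Step 4 satisfies, for some $i$,

$$|\langle v-q,e_i\rangle|\ge5d^2(a_i+\delta). \tag{12}$$

In Step 2, some $i>k$ has $|\langle v-q,e_i\rangle|\ge\gamma s/d=10d^2\rho^{k+1}$, while $a_i,\delta\le\rho^{k+1}$. In Step 3, the last test must return a point because $u\in G$. By (10), the left side of (12) is then at least $(10d^2+1)a_i-\rho^k\ge10d^2a_i$, while $\delta\le a_i$.

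The body $K_n+\delta\mathbb B$ lies in the slab $|\langle\cdot-q,e_i\rangle|\le w$, where $w=da_i+\delta$. Some section orthogonal to $e_i$ has $(d-1)$-volume at least $\operatorname{vol}(K_n+\delta\mathbb B)/(2w)$. By (12), the point $v$ is at distance at least $4dw$ from the hyperplane of that section. The cone over the section with apex $v$ shows that

$$\operatorname{vol}(K_{n+1}+\delta\mathbb B)\ge2\operatorname{vol}(K_n+\delta\mathbb B).$$

For $n\le n_0+1$ we have $R_n\le2\Lambda+1$, so $K_n+\delta\mathbb B\subset4\Lambda\mathbb B$. Since $\rho\le1/(4\Lambda)$, this gives $2^n\le(4\Lambda/\delta)^d\le2^{n_0}$. Thus $n=n_0+1$ is never reached.

(c) The bound on $\zeta$ follows from (9) and (10). At termination, every $u\in G$ has $|u_i|<10d^2+2$ for all $i$, so $\|u\|<\Theta$.

Write $z^*=q+\Phi u^*+b^*$ with $b^*\perp V$. Let $\lambda\in(0,1]$ be maximal with $\lambda\|u^*\|\le\Theta$. The point $q+\lambda(z^*-q)$ lies in $Z\cap R_n\mathbb B$. By (11), $\|\lambda b^*\|\le\zeta$, and therefore $\lambda u^*\in G$. This forces $\lambda=1$. □

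Now let $Z^A\ni x^*$ and $Z^B\ni Tx^*$ be closed convex sets. Run Algorithm 1 for each of them, obtaining $(q_1,\Phi_1,G_1)$ and $(q_2,\Phi_2,G_2)$, and finish as follows.

*Step 5.* Minimize $\|T(q_1+\Phi_1u)-(q_2+\Phi_2u')\|$ over $G_1\times G_2$ to accuracy $\varepsilon_0$ by Lemma 2. Output $x=q_1+\Phi_1u$.

The objective is $8\Lambda$-Lipschitz, and its minimum is at most $2\varepsilon_0$ by Lemma 5(c). Hence

$$\operatorname{dist}(x,Z^A)\le\varepsilon_0,\qquad\operatorname{dist}(Tx,Z^B)\le4\varepsilon_0. \tag{13}$$

Each set is tested at most $t_0=1+P+(n_0+1)(2dP+2)$ times. Moreover, $x\in3\Lambda\mathbb B$.

### 3.3. Implementation of the Tests

Fix a norm in $\mathcal U(p,\Lambda)$ and a maximal monotone $B$ with a zero in $\mathbb B$. For $\eta>0$, put

$$Z(\eta)=\{z:\ \langle w^*,z-w\rangle\le\eta(1+\|w\|)\text{ whenever }w^*\in Bw\}.$$

These sets are closed and convex, increase with $\eta$, and contain $B^{-1}(0)$.

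**Lemma 6.** *Let $\Gamma=(8\Lambda^2)^p$, $\|y\|\le3\Lambda$ and $v=Q_r^By$. Then $v\in Z(\Gamma^2/r)$, and*

$$h(y-v)\le h(y-z)+r\eta\Gamma\qquad\text{for all }\eta>0\text{ and }z\in Z(\eta). \tag{14}$$

**Proof.** By convexity,

$$h(y-z)\ge h(y-v)+\langle J(y-v),v-z\rangle. \tag{15}$$

Taking for $z$ a zero of $B$ in $\mathbb B$ and using monotonicity, we get $|y-v|\le|y-z|\le4\Lambda^2$. Hence $1+\|v\|\le\Gamma$ and $\|J(y-v)\|\le\Lambda|y-v|^{p-1}\le\Gamma$. For $w^*\in Bw$, monotonicity gives

$$\langle w^*,v-w\rangle\le r^{-1}\langle J(y-v),v-w\rangle\le r^{-1}\Gamma^2(1+\|w\|).$$

Finally, if $z\in Z(\eta)$, then $\langle J(y-v),z-v\rangle\le r\eta\Gamma$. Together with (15), this proves (14). □

For a proper subspace $V$, put $W=V^\perp$, $|y|_V=\min_{a\in V}|y-a|$ and $\bar h=|\cdot|_V^p/p$. We say that a finite set $Y\subset W\cap\mathbb B$ *detects* a unit vector $\omega\in W$ *with margin* $\beta\in(0,1]$ if

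$$\min_{t\in\mathbb R}\bar h(y-t\omega)\le\bar h(y)-\beta\qquad\text{for some }y\in Y. \tag{16}$$

**Lemma 7.** *Let $\gamma=\beta/(8\Lambda^{p+1})$ and $\xi=\frac\beta p\big(\frac\delta{4\Lambda}\big)^p$. Let $Z\subset Z'$ be closed convex sets. Suppose that a call at $y$ returns $v\in Z'$ with $h(y-v)\le h(y-z)+\xi$ for all $z\in Z$. Then the tests can be carried out as follows, with returned points in $Z'$ and assertions made about $Z$.*

*(a) A proximity test with $\zeta\ge\delta$ takes one call.*

*(b) A flatness test with $s\ge\delta$ and $q+s(\mathbb B\cap V)\subset Z$ takes $2|Y|$ calls. If $Z$ contains a point $q+s\omega$, where $\omega$ is detected by $Y$ with margin $\beta$, then the test returns a point.*

**Proof.** (a) If $\operatorname{dist}(y,Z)\le\zeta$, the answer satisfies $\|y-v\|^p\le(\Lambda\zeta)^p+p\xi\le(2\Lambda\zeta)^p$. So we return $v$ if $\|y-v\|\le2\Lambda\zeta$, and make the assertion otherwise.

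(b) Put $\mu=s/(4\Lambda)$ and call at the points $q\pm\mu y$, $y\in Y$. Return any answer that has the two required properties. If there is none, make the assertion.

Suppose that $q+s\omega\in Z$ and that (16) holds for $y$, with minimizer $t$. Since the norm is even, we may change the signs of $y$ and $t$ and assume $t>0$. Choose $a\in V$ with

$$|y-t\omega-a|=|y-t\omega|_V\le|y|_V\le\Lambda .$$

Orthogonality gives $\|a\|\le\Lambda$ and $t\le2\Lambda$. Therefore $z=q+\mu(a+t\omega)$ is a convex combination of $q+sa/\Lambda$, $q+s\omega$ and $q$, and so lies in $Z$.

Write the answer at $q+\mu y$ as $v=q+\mu v'$. Comparison with $z$ gives

$$h(y-v')\le\bar h(y)-\beta+\xi\mu^{-p}\le\bar h(y)-\beta/2 .$$

In particular, $\|v'\|\le2\Lambda$, so $\|v-q\|\le s$. Moreover,

$$p\beta/2\le|y|_V^p-|y-v'|_V^p\le p\Lambda^{p-1}|v'|_V\le p\Lambda^p\operatorname{dist}(v',V).$$

Thus $\operatorname{dist}(v-q,V)\ge\gamma s$. □

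The next lemma is the only place where the two kinds of algorithm differ. Part (b) uses pairs of test vectors, just as (6) does, and this explains the exponent $d/2$.

**Lemma 8.** *(a) Fix a norm in $\mathcal U(p,\Lambda)$ and a unit vector $\omega\in W$. With probability at least $1/2$, a uniform random point of $W\cap\mathbb B$ detects $\omega$ with margin $\Lambda^{-1}(2d)^{-p}$.*

*(b) There is a set $Y$, depending only on $W$, $d$ and $\kappa$, with $|Y|\le L^{d/2}\operatorname{poly}(d,\kappa)$. For every norm in $\mathcal R(\kappa)$, it detects every unit vector of $W$ with margin $1/(288\kappa d^2)$.*

**Proof.** (a) Write $y=y_0+t\omega$ with $y_0\perp\omega$. Let $x$ minimize $h$ on $y_0+V+\mathbb R\omega$, and put $t^*=\langle x,\omega\rangle$. This number depends on $y_0$ but not on $t$. Since $Jx\perp V+\mathbb R\omega$, inequality (2) gives

$$\bar h(y)\ge h(x)+\Lambda^{-1}|t-t^*|^p,\qquad h(x)=\min_{t'}\bar h(y-t'\omega).$$

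Let $l=\dim W$, and let $b_l$ be the volume of the unit ball of $\mathbb R^l$. By Fubini's theorem, $|t-t^*|<1/(2d)$ has probability at most $b_{l-1}/(d\,b_l)$. The ball contains a double cone over its equatorial section, so $b_l\ge2b_{l-1}/l$. The probability is therefore at most $1/2$.

(b) Put $\nu=(1-\sigma)/(6d)$. Split $W$ orthogonally as $W_1\oplus W_2$, with both dimensions at most $\lceil d/2\rceil$. We first find sets $Y_i$ of unit vectors in $W_i$ such that every unit vector of $W_i$ has inner product at least $\sigma+\nu$ with some element of $Y_i$.

This is trivial in dimension at most one. In dimension $l\ge2$, take a $\nu$-net of the sphere with at most $(3/\nu)^d$ points. Apply (5) with $t=\sigma+3\nu$, noting that $1-t^2\ge L^{-2}(1-\frac1{2d})$. A random unit vector then has inner product at least $t\cos\nu\ge\sigma+2\nu$ with a given net point with probability at least

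$$\frac\nu\pi(1-t^2)^{(l-2)/2}\ge\frac{\nu}{2\pi}L^{-d/2}.$$

By the union bound, a suitable $Y_i$ exists with at most $1+2\pi d\nu^{-1}\ln(3/\nu)L^{d/2}$ elements. Put $Y=Y_1\cup Y_2$.

Next, $\bar h$ satisfies (3) on $W$. Indeed, let $x$ minimize $h$ on $y+V$, so that $Jx\in W$. For $z\in W$, apply (3) at $x$ with increments $z+a$, $a\in V$, and minimize over $a$. Consequently the gradient $\bar J$ of $\bar h$ satisfies (4). Also $\bar J(\lambda y)=\lambda\bar Jy$ for all real $\lambda$.

Let $\omega=\omega_1+\omega_2$ be a unit vector with $\omega_i\in W_i$. Choose $y_i\in Y_i$ with $\langle y_i,\omega_i\rangle\ge(\sigma+\nu)\|\omega_i\|$, omitting any term with $\omega_i=0$. The points $\|\omega_1\|y_1$ and $-\|\omega_2\|y_2$ differ by a unit vector whose inner product with $\omega$ is at least $\sigma+\nu$. By (4),

$$\|\omega_1\|\langle\bar Jy_1,\omega\rangle+\|\omega_2\|\langle\bar Jy_2,\omega\rangle\ge m\nu=\frac1{6d}.$$

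So $\langle\bar Jy_i,\omega\rangle\ge1/(12d)$ for some $i$. The upper bound in (3) then gives (16) with $t=1/(12\kappa d)$. □

**Theorem 2.** *Assume (i)–(iv), and let $0<\varepsilon\le1$.*

*(a) For norms in $\mathcal R(\kappa)$, a deterministic algorithm finds an $\varepsilon$-solution with at most $L^{d/2}\operatorname{poly}(d,\kappa,\log(2/\varepsilon))$ calls.*

*(b) For norms in $\mathcal U(p,\Lambda)$, a randomized algorithm finds an $\varepsilon$-solution with probability at least $2/3$, using at most $\operatorname{poly}(d,p,\log(2\Lambda),\log(2/\varepsilon))$ calls.*

**Proof.** In (a), take $p=2$, $\Lambda=2\kappa$, and $Y,\beta$ from Lemma 8(b). In (b), take $\beta$ from Lemma 8(a). For each flatness test in (b), let $Y$ consist of $\lceil\log_2(6n_0+6)\rceil$ fresh random points. In both cases, take $\gamma,\xi$ from Lemma 7, and put $\varepsilon_0=\varepsilon/(10\Lambda)$.

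A resolvent need not project onto any fixed convex set. We overcome this by bisection on its parameter, performed separately for $A$ and $B$. Put

$$M=2^{t_0},\qquad\bar\eta=\frac{(\varepsilon/4)^p}{p\Gamma},\qquad\eta_j=\bar\eta\Big(\frac\xi{\Gamma^3}\Big)^{M-j},\qquad Z_j=Z(\eta_j)\quad(1\le j\le M).$$

By Lemma 6, calls with $r=\Gamma^2/\eta_{j+1}$ at points of $3\Lambda\mathbb B$ satisfy the hypothesis of Lemma 7 with $Z=Z_j$ and $Z'=Z_{j+1}$. All the points at which we call lie in this ball.

We maintain an interval of indices, initially $\{1,\dots,M\}$, such that all previous test outcomes are correct for every $Z_\ell$ with $\ell$ in the interval. To perform a test, let $j$ be the last index of the lower half of the interval, and apply Lemma 7 to $Z_j\subset Z_{j+1}$. The precondition of a flatness test holds for $Z_j$ by the invariant.

- If a point is returned, it belongs to every $Z_\ell$ with $\ell>j$. We keep the upper half.
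- If an assertion is made, it is correct for $Z_j$, and hence for every $Z_\ell$ with $\ell\le j$. We keep the lower half.

In (a), all assertions are correct by Lemmas 7 and 8(b). In (b), condition on the past and suppose that $Z_j$ contains a point $q+s\omega$. Fix one such $\omega$ before $Y$ is drawn. The test then makes a false assertion with probability at most $1/(6n_0+6)$. There are at most $2(n_0+1)$ flatness tests, so all assertions are correct with probability at least $2/3$. We abort the run if it exceeds the stated bounds on the numbers of tests.

When all assertions are correct, the interval survives $t_0$ tests. The whole run is then a correct run of Algorithm 1 and Step 5 for two fixed sets $Z^A$ and $Z^B$. These contain $x^*$ and $Tx^*$, respectively, and lie in the corresponding sets $Z(\bar\eta)$. By (14) with $r=1$,

$$\|y-Q_1y\|\le\Lambda\operatorname{dist}(y,Z(\bar\eta))+(p\bar\eta\Gamma)^{1/p}\qquad(\|y\|\le3\Lambda).$$

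Hence (13) gives $\operatorname{res}(x)\le5\Lambda\varepsilon_0+\varepsilon/2=\varepsilon$. The number of calls is at most $2t_0+4(n_0+1)|Y|$, which has the stated size. □

### 3.4. Sharpness

If $\varepsilon\le d^{-1/2}$, then $(1+\varepsilon^2/4)^{(d-3)/4}\le\exp(1/16)$. Theorems 1 and 2 therefore give the following result.

**Corollary 1.** *Fix $\kappa>1$ and assume (i)–(iv) with norms in $\mathcal R(\kappa)$. For all large $d$ and $2^{-d}\le\varepsilon\le d^{-1/2}$, the optimal number of calls of a deterministic algorithm is*

$$\left(\frac{\kappa+1}{2\sqrt\kappa}\right)^{d/2}$$

*up to factors polynomial in $d$. A randomized algorithm needs only polynomially many calls.*

We next show that the level $2\tau=\sqrt\kappa-1/\sqrt\kappa$ in Theorem 1(a) cannot be raised, and that the lower bound is due to the missing duality mappings.

**Proposition 1.** *Assume (i)–(iv) with norms in $\mathcal R(\kappa)$. If $\varepsilon>2\tau$, then $2+32/(\varepsilon-2\tau)^2$ deterministic calls suffice. If the duality mappings can be evaluated, then $2+8L^2/\varepsilon^2$ calls suffice for every $\varepsilon>0$.*

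**Proof.** Start at $x_0=0$. Suppose that $\|x_n-x^*\|\le1$ and $\operatorname{res}(x_n)>\varepsilon$. For $S=I$ or $S=T$, with the corresponding resolvent, the vectors

$$y=Sx_n,\qquad z=Sx^*,\qquad v=Q_1y,\qquad w=y-v$$

satisfy $\|w\|>\varepsilon/2$. Monotonicity gives $\langle Jw,z-v\rangle\le0$. By (4), it follows that $\langle w,z-v\rangle\le\sigma\|w\|\|z-v\|$, and hence $\|z-v\|\le L\|y-z\|$. Squaring, we get $2\langle w,y-z\rangle\ge\|w\|^2-\tau^2$.

Thus, if $\varepsilon>2\tau$, the unit vector $g=w/\|w\|$ satisfies $\langle g,y-z\rangle\ge\eta$ with $\eta=(\varepsilon-2\tau)/4$. If $J$ is available, take $g=Jw/\|Jw\|$ instead. By (4), $\langle g,y-z\rangle\ge\langle g,w\rangle\ge\|w\|/L$, so we may take $\eta=\varepsilon/(2L)$.

In both cases, the step $x_{n+1}=x_n-\eta S^*g$ decreases $\|x_n-x^*\|^2$ by at least $\eta^2$. There are at most $\eta^{-2}$ such steps. □

**Remark 2.** Randomized algorithms cannot avoid all dependence on $d$. Let $d=2l$, let $U$ be an orthogonal $l\times l$ matrix, and put $A=0$, $T(x,y)=(x,0)$ and $B=N_D$, where

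$$D=\{(x,\tau(Ux-e_1)):x\in\mathbb R^l\},\qquad h(x,y)=\frac{\sqrt\kappa}{2L}\big(L^2\|x\|^2+\|y-\tau Ux\|^2\big).$$

The Hessian of $h$ has eigenvalues $1$ and $\kappa$, and $Q_r^B(x,y)=(x,\tau(Ux-e_1))$. A call is therefore one product with $U$, and the residual is $\tau\|Ux-e_1\|$. By [8, Theorem 3.3(a)], for large $l$ and Haar-random $U$, at least $l/2$ such products are needed to obtain $\|Ux-e_1\|\le1/2$ with probability $2/3$. So at least $d/4$ calls are needed when $\varepsilon\le\tau/2$.

## 4. Applications

### 4.1. Application to Split Minimization

Let $\vartheta_1,\vartheta_2$ be proper, convex and lower semicontinuous on $\mathbb R^d$. We seek a minimizer $x$ of $\vartheta_1$ such that $Tx$ minimizes $\vartheta_2$. The subdifferentials are maximal monotone [18], and their metric resolvents are the proximal mappings

$$y\mapsto\arg\min_v\Big\{\vartheta_i(v)+\frac1{rp}|v-y|_i^p\Big\}.$$

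Under (i)–(iv), Theorem 2 applies with $A=\partial\vartheta_1$ and $B=\partial\vartheta_2$. The hard instances in Theorem 1 come from indicator functions, so Corollary 1 holds for this subclass as well.

### 4.2. Application to Split Feasibility

Let $A=N_C$ and $B=N_D$ for closed convex sets $C$ and $D$. A call returns a nearest point in an unknown norm, and the resolvent parameter plays no role. Every $\varepsilon$-solution satisfies

$$\operatorname{dist}(x,C)+\operatorname{dist}(Tx,D)\le\varepsilon .$$

Theorem 2 therefore finds an approximately feasible point from two black-box nearest point mappings. Corollary 1 again holds, and its lower bound already applies to two intersecting line segments.

## 5. Conclusions

We have studied the SCNPP in $\mathbb R^d$ when the norms of the spaces are unknown and only metric resolvents are available. Under (i)–(iv), the results are as follows.

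1. For norms in $\mathcal R(\kappa)$ with $\kappa$ fixed, large $d$ and $2^{-d}\le\varepsilon\le d^{-1/2}$, the deterministic cost is $L^{d/2}$ up to polynomial factors. The duality mapping in the method of [6] thus cannot be removed by any deterministic modification without an exponential loss.
2. For these norms, the deterministic cost is exponential in $d$ for fixed $\varepsilon<\sqrt\kappa-1/\sqrt\kappa$, and independent of $d$ above this level.
3. Randomization reduces the cost to a polynomial for all norms in $\mathcal U(p,\Lambda)$.

The upper bounds count resolvent calls only. They use exact arithmetic and, for general monotone operators, extremely large resolvent parameters. They do not cover generalized resolvents in an unknown norm. The exact deterministic exponent for a fixed $\varepsilon\in(0,2\tau)$ and the optimal degree of the randomized polynomial remain open.
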